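# Persuading an Approximately Best-Responding Agent: A Short Proof by Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Lin (2023) proved that the sender's value in Bayesian persuasion changes little when the receiver best responds only approximately, whether the receiver's errors hurt the sender or help it. We give a short proof of their theorem, with the same hypotheses and the same constants. The proof treats the sender's worst-case value as a concave function of the prior. We shrink each posterior toward the prior, bound the value at the shrunken belief with a yes/no signal, and apply Jensen's inequality. The resulting inequality gives both the lower and the upper bound.

## 1 Introduction

In Bayesian persuasion (Kamenica and Gentzkow, 2011), a sender designs the information on which a receiver acts. Optimal designs often leave the receiver exactly indifferent between actions, so a small error by the receiver can ruin them. Chen and Lin (2023) showed that the optimal *value* is nevertheless stable. Suppose that after each signal the receiver picks, with probability at least $1-\delta$, an action within $\gamma$ of optimal. Then the sender's worst-case and best-case values both lie within $\gamma/(\mu_{\min}\Delta)+\delta$ of the classic value. Here $\mu_{\min}$ is the smallest prior probability and $\Delta$ is a gap in the receiver's utility.

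Their proof has four parts. A conditioning argument removes $\delta$. A robustification lemma analyzes the posteriors, incentives and utility of a perturbed direct-revelation scheme. The lower bound applies that lemma to an optimal direct-revelation scheme, whose existence is quoted. The upper bound applies it again, after a revelation principle for approximate best responses has been proved.

The proof in this paper needs no conditioning argument, no revelation principle and no optimal scheme. In place of the robustification lemma, it checks the receiver's incentives at a single signal, and the standard concavity of the value in the prior does the rest. The judge example of Kamenica and Gentzkow shows how.

**Example 1.1.** A defendant is guilty with probability $0.3$. The prosecutor earns $1$ for a conviction, and the judge earns $1$ for a correct verdict. The classic optimum induces the posteriors $0$ and $0.5$ with probabilities $0.4$ and $0.6$, and is worth $0.6$. Now let the judge pick any verdict within $\gamma=0.02$ of optimal.

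Move both posteriors a tenth of the way toward the prior, to $0.03$ and $0.48$. They still average to $0.3$. The second one has moved away from conviction, but consider it as a *prior*. The prosecutor can then say "yes" always in the guilty state and with probability $45/52$ in the innocent state. This signal has probability $0.48+0.45=0.93$, and after it conviction beats acquittal by $0.03/0.93>\gamma$. So the worst-case value at prior $0.48$ is at least $0.93$. By concavity, the worst-case value at prior $0.3$ is at least $0.6\times0.93=0.558$.

**One inequality for both bounds.** The argument can start from a favorable receiver with any error parameters and end with an adversarial receiver with any other error parameters. Making the first receiver exact gives the lower bound. Making the second one exact gives the upper bound.

### 1.1 Related Works

The model and the theorem are due to Chen and Lin (2023). We also keep two of their ideas: selecting the sender's favorite approximate best response, and making an action attractive by adding weight on a state where it is optimal.

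Another known approach moves each posterior into the region of its intended action, adds a counterweight to restore the prior, and estimates the cost of that repair. It appears in Zu, Iyer and Xu (2021, Proposition 1) and in Gradwohl, Hu and Smorodinsky (2026). Lin and Chen (2025) use it to obtain bounds for general principal-agent problems, in terms of the inducibility gap of Gan et al. (2023). Shrinking toward the prior preserves the average belief, so we have no such cost to estimate.

The closest argument to ours is that of Lipnowski, Ravid and Shishkin (2024), who study adversarial tie-breaking, the case $\gamma=\delta=0$. For finite models, they perturb the posteriors, let the prior move, and use the fact that the worst-case value is concave and hence continuous at an interior prior. They also split posteriors a second time (their Proposition 1), and use a construction that holds the prior fixed for infinite state spaces. The use of concavity of the worst-case value should thus be credited to them, and the concavity itself goes back to Aumann and Maschler (1995). Their conclusions are qualitative. Our contribution is the quantitative estimate in Lemma 3.4 and the observation that it yields both bounds of Chen and Lin at once.

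## 2 Model: Persuasion with Approximate Best Responses

The set of states $\Omega$ and the set of actions $A$ are finite, with $|A|\ge2$. The sender's and receiver's utilities are $u,v:A\times\Omega\to[0,1]$. For $x\in\mathbb R^\Omega$ we write $u(a,x)=\sum_\omega x(\omega)u(a,\omega)$, and likewise for $v$. Inequalities between vectors are coordinatewise. A *belief* is a probability vector on $\Omega$.

A *signaling scheme* $\pi$ consists of a finite signal set and, for each state $\omega$, a distribution $\pi(\cdot\mid\omega)$ on that set. (Appendix A covers the variant in which the signal set is fixed in advance.) Under a prior $\mu$, signal $s$ has probability $\pi(s)=\sum_\omega\mu(\omega)\pi(s\mid\omega)$ and posterior $\mu_s(\omega)=\mu(\omega)\pi(s\mid\omega)/\pi(s)$. Signals of probability zero are ignored. Note that $\sum_s\pi(s)\mu_s=\mu$.

**The receiver.** Let $\gamma,\delta\in[0,1)$. The set of $\gamma$-best responses to a belief $\nu$ is
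$$A^\gamma(\nu)=\{a\in A:\ v(a,\nu)\ge v(b,\nu)-\gamma\ \text{ for all } b\in A\}.$$
A strategy $\rho$ assigns a distribution $\rho(s)$ over actions to each signal. It is *$(\gamma,\delta)$-best-responding* if $\rho(s)$ gives probability at least $1-\delta$ to $A^\gamma(\mu_s)$ for every $s$.

**The sender.** The sender's expected utility is $U_\mu(\pi,\rho)=\sum_s\pi(s)\,\mathbb E_{a\sim\rho(s)}[u(a,\mu_s)]$. With $\rho$ ranging over the $(\gamma,\delta)$-best-responding strategies, the worst-case and best-case values are
$$\underline{\mathrm{OBJ}}(\mu,\gamma,\delta)=\sup_\pi\inf_\rho U_\mu(\pi,\rho),\qquad \overline{\mathrm{OBJ}}(\mu,\gamma,\delta)=\sup_\pi\sup_\rho U_\mu(\pi,\rho).$$
Such strategies always exist, so $\underline{\mathrm{OBJ}}\le\overline{\mathrm{OBJ}}$. The classic value is $\mathrm{OPT}(\mu)=\overline{\mathrm{OBJ}}(\mu,0,0)$.

## 3 Main Result: Stability of the Sender's Value

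**Assumption 3.1.** Each state $\omega$ has a unique receiver-optimal action $a_\omega$, and each action equals $a_\omega$ for some $\omega$. We write $\Delta=\min_{\omega,\ b\ne a_\omega}\{v(a_\omega,\omega)-v(b,\omega)\}>0$.

**Theorem 3.1** (Chen and Lin, 2023, Theorem 3.1). *Let Assumption 3.1 hold, let $\mu_{\min}=\min_\omega\mu(\omega)>0$, and let $\frac{\gamma}{\mu_{\min}\Delta}<1$. Then*
$$\mathrm{OPT}(\mu)-\frac{\gamma}{\mu_{\min}\Delta}-\delta\ \le\ \underline{\mathrm{OBJ}}(\mu,\gamma,\delta)\ \le\ \overline{\mathrm{OBJ}}(\mu,\gamma,\delta)\ \le\ \mathrm{OPT}(\mu)+\frac{\gamma}{\mu_{\min}\Delta}+\delta .$$

**Overview of the proof.** The theorem follows from one comparison between a favorable receiver and an adversarial one.

**Lemma 3.2** (Comparison). *Let Assumption 3.1 hold. If $\gamma,\delta,\gamma',\delta'\in[0,1)$ and $\alpha\in(0,1]$ satisfy $\alpha\mu_{\min}\Delta>\gamma+\gamma'$, then*
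$$\overline{\mathrm{OBJ}}(\mu,\gamma,\delta)\ \le\ \underline{\mathrm{OBJ}}(\mu,\gamma',\delta')+\alpha+\delta+\delta'.$$

*Proof of Theorem 3.1.* Take any $\alpha$ with $\frac{\gamma}{\mu_{\min}\Delta}<\alpha\le1$. Apply Lemma 3.2 with the parameters $(0,0)$ first on the left and then on the right:
$$\mathrm{OPT}(\mu)\le\underline{\mathrm{OBJ}}(\mu,\gamma,\delta)+\alpha+\delta,$$
$$\overline{\mathrm{OBJ}}(\mu,\gamma,\delta)\le\underline{\mathrm{OBJ}}(\mu,0,0)+\alpha+\delta\le\mathrm{OPT}(\mu)+\alpha+\delta .$$
Now let $\alpha$ decrease to $\frac{\gamma}{\mu_{\min}\Delta}$. ∎

Section 3.1 gives the two ingredients of Lemma 3.2, and Section 3.2 combines them.

### 3.1 Main Idea: Shrinking toward the Prior

Fix $\mu$ and the parameters of Lemma 3.2. Regard the worst-case value as a function of the prior:
$$F(\nu)=\underline{\mathrm{OBJ}}(\nu,\gamma',\delta').$$
The first ingredient is the usual splitting argument, which we include for completeness.

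**Lemma 3.3** (Concavity). *If a belief $\nu=\sum_ip_i\nu_i$ is a finite convex combination of beliefs, then $F(\nu)\ge\sum_ip_iF(\nu_i)$.*

*Proof.* Take a scheme $\pi_i$ for each prior $\nu_i$. Under prior $\nu$, in each state with $\nu(\omega)>0$, send the pair $(i,s)$ with probability $p_i\nu_i(\omega)\pi_i(s\mid\omega)/\nu(\omega)$. This signal has probability $p_i\pi_i(s)$ and the same posterior as $s$ has under $\nu_i$ and $\pi_i$. The receiver is constrained separately at each signal, so the worst-case utility of this scheme is the $p$-weighted average of those of the $\pi_i$. Take the supremum over each $\pi_i$. ∎

The second ingredient says that a small share of $\mu$ contains enough evidence to force any action that was already nearly optimal.

**Lemma 3.4** (Shrinking). *For every belief $\nu$ and every $a\in A^\gamma(\nu)$,*
$$F\big((1-\alpha)\nu+\alpha\mu\big)\ \ge\ (1-\alpha)(1-\delta')\,u(a,\nu).$$

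*Proof.* Let $y$ be the point mass on a state where $a$ is optimal. Since $\mu_{\min}\,y\le\mu$, we have
$$x:=(1-\alpha)\nu+\alpha\mu_{\min}\,y\ \le\ (1-\alpha)\nu+\alpha\mu=:\nu'.$$
Under prior $\nu'$, the sender can therefore say "yes" in state $\omega$ with probability $x(\omega)/\nu'(\omega)$, and "no" otherwise. The signal "yes" has probability $p=\sum_\omega x(\omega)\in(0,1]$ and posterior $x/p$. For every $b\ne a$,
$$v(a,x)-v(b,x)\ \ge\ -\gamma+\alpha\mu_{\min}\Delta\ >\ \gamma'\ \ge\ p\gamma'. \tag{1}$$
Hence $A^{\gamma'}(x/p)=\{a\}$, and the receiver answers "yes" with $a$ with probability at least $1-\delta'$. As $u\ge0$, the sender earns at least $(1-\delta')\,u(a,x)\ge(1-\delta')(1-\alpha)\,u(a,\nu)$. ∎

### 3.2 Averaging: Proof of Lemma 3.2

Take any scheme $\pi$ under prior $\mu$ and any $(\gamma,\delta)$-best-responding strategy $\rho$. Let $a_s$ maximize $u(\cdot,\mu_s)$ over $A^\gamma(\mu_s)$, and put $M=\sum_s\pi(s)\,u(a_s,\mu_s)\in[0,1]$. After each signal the receiver leaves $A^\gamma(\mu_s)$ with probability at most $\delta$, so $U_\mu(\pi,\rho)\le M+\delta$.

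The shrunken beliefs $(1-\alpha)\mu_s+\alpha\mu$ still average to $\mu$. Lemmas 3.3 and 3.4 therefore give
$$F(\mu)\ \ge\ \sum_s\pi(s)\,F\big((1-\alpha)\mu_s+\alpha\mu\big)\ \ge\ (1-\alpha)(1-\delta')M\ \ge\ M-\alpha-\delta'. \tag{2}$$
Thus $U_\mu(\pi,\rho)\le F(\mu)+\alpha+\delta+\delta'$. Taking the supremum over $\pi$ and $\rho$ proves Lemma 3.2, and with it Theorem 3.1. ∎

## 4 Conclusion and Discussion

Both bounds of Chen and Lin follow from the incentive check (1) and Jensen's inequality (2).

The same proof works under a weaker hypothesis. Assumption 3.1 was used only to choose $y$ in Lemma 3.4, and the inequality $\mu_{\min}\,y\le\mu$ holds for every belief $y$. So it suffices that, for some $G>0$, each action beats all other actions by at least $G$ at *some belief*. Theorem 3.1 then holds with $G$ in place of $\Delta$. This is the inducibility-gap condition under which Lin and Chen (2025) obtain their bounds. Their results on other principal-agent problems and on learning agents are outside the scope of this paper.

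## A A Variant of Section 3: Fixed Signal Set

Section 3 lets the sender choose the signal set, as is standard. Theorem 3.1 also holds if all schemes must use one fixed set of at least $|A|$ signals. To see this, it is enough to guarantee the utility $(1-\alpha)(1-\delta')M$ in (2) with $|A|$ signals.

Let $x_s$ be the vector $x$ of Lemma 3.4 for the pair $(\mu_s,a_s)$. Then $r=\mu-\sum_s\pi(s)x_s\ge0$. Writing $e_\omega$ for the point mass on $\omega$, set
$$z_a=\sum_{s:\,a_s=a}\pi(s)\,x_s+\sum_{\omega:\,a_\omega=a}r(\omega)\,e_\omega .$$
These vectors sum to $\mu$, so the sender can send signal $a$ in state $\omega$ with probability $z_a(\omega)/\mu(\omega)$.

Each nonzero summand $w$ of $z_a$ satisfies $v(a,w)-v(b,w)>\gamma'\sum_\omega w(\omega)$ for all $b\ne a$, either by (1) or because $\Delta>\gamma'$. Hence so does $z_a$ whenever it is nonzero, and $a$ is the only $\gamma'$-best response to signal $a$. The sender therefore earns at least $(1-\delta')\sum_au(a,z_a)\ge(1-\delta')(1-\alpha)M$. ∎
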